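\documentclass[twocolumn,prl,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{The Static Potential of Neural Network Gauge Fields at Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maxwell theory has been realized by a cosine network whose two-point function is exact at every width $N$. We ask what force such a network exerts between static charges. For every Euclidean-invariant parameter distribution, however correlated, the $R\times T$ Wilson loop tends as $T\to\infty$ to a floor $Z(R)$. The floor is positive for all but finitely many $R$, and there the static potential vanishes. With uniform biases and the cutoff Maxwell two-point function, $Z(R)\ge e^{-\Gamma\sqrt N-O(1)}$ with an explicit and optimal $\Gamma$. For identically distributed independent neurons the optimal constant is $4\Gamma/\pi^2$. As $N,T\to\infty$, the original ensemble gives Coulomb's law precisely when $T\ll\sqrt N$. For any compact gauge group, we exclude an area law in every invariant finite-width cosine network that gives small output weights at least polynomial probability. If the frequencies also have a density, the $T$-averaged Wilson loop has a positive lower bound independent of $R$.
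\end{abstract}

\maketitle

\textbf{Introduction.}---Neural network field theory (NN-FT) specifies a Euclidean field theory by an architecture and a distribution of its parameters \cite{HMS,Halverson}. Ferko, Hackett and Halverson \cite{FHH} recently brought gauge fields into this framework. Their cosine network has the photon propagator at every width $N$, and its Wilson loops of fixed size approach those of Maxwell theory as $N\to\infty$. They propose adding a color index and deforming the parameter density in order to simulate Yang--Mills theory.

The phase of a gauge theory, however, is read from loops that are not of fixed size. If $W(R,T)$ is the expectation of the $R\times T$ rectangular Wilson loop, the potential between static charges is \cite{Wilson}
\begin{equation}\label{eq:V}
 V(R)=-\lim_{T\to\infty}\frac1T\log W(R,T).
\end{equation}
A simulation has finite $N$, so three questions arise.
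\begin{enumerate}[label=(\roman*)]
\item\label{q1} What is $V(R)$ at fixed width, and can a different parameter distribution change it?
\item\label{q2} How far can the Wilson loop decay at a given width, and which distribution does best?
\item\label{q3} Can a non-Abelian network confine?
\end{enumerate}

In this Letter we show that the Abelian Wilson loop stops decaying, for every invariant distribution and all but finitely many $R$. The flux of a cosine neuron through a rectangle is a sum of four terms attached to the corners, and it stays bounded as the sides grow. The size of these terms is controlled by the relation between input and output weights on which \cite{FHH} is built. For a transverse polarization $u$, the ratio $u^0/w^0$ is a multiple of a Cauchy variable. Averages over orientation are therefore Poisson integrals, and complex analysis evaluates them. This answers \ref{q2} with a sharp constant when the biases are uniform. For \ref{q3} the flux is no longer additive. We use positivity and small-divisor theory instead, and obtain a negative answer for ensembles that do not suppress small output weights faster than a power.

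The known obstructions at finite width concern reflection positivity and clustering \cite{Harvey,FM,Hashimoto}, or the bias and noise of scalar correlators \cite{SV,Zhang,JR}. The closest to \ref{q2} is Zhang's optimization of the noise in scalar correlators over a one-parameter family of independent ensembles \cite{Zhang}. We optimize a nonperturbative observable over all joint laws of the weights. Our conclusions do not follow from a finite parameter count or from a failure of clustering. A constant field strength with an isotropic Cauchy law on $\bR^6$ has six parameters and does not cluster, yet it obeys an exact area law. Long-time artifacts of finite Fourier sums are also familiar in simulations of turbulent diffusion \cite{MK}.

\medskip
\textbf{Review of the Maxwell network.}---The architecture on $\bR^4$ is
\begin{equation}\label{eq:arch}
 A^\mu(x)=\frac1{\sqrt N}\sum_{j=1}^N u_j^\mu\cos(w_j\cdot x+b_j).
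\end{equation}
In the \emph{reference ensemble} of \cite{FHH} the neurons are independent, $b_j$ is uniform, and $w_j$ has density $1/(\pi^2\Lambda^2|w|^2)$ on $|w|\le\Lambda$. Given $w_j$, the vector $u_j$ is a centered Gaussian with covariance $\sigma^2[P_\perp+\xi\hat w_j\hat w_j^\top]$. Here $P_\perp$ projects orthogonally to $w_j$, $\sigma^2=\Lambda^2/(8\pi^2g)$, and $g=1/e^2$.

By an \emph{ensemble} we mean any joint law of the parameters that is invariant under the translations $b_j\mapsto b_j+w_j\cdot y$ and under simultaneous $SO(4)$ rotations of all $u_j$ and $w_j$. No independence is assumed. For $m\in\bZ^N$ write $m\cdot w=\sum_jm_jw_j$. Rotation invariance implies:
\begin{itemize}
\item[(AC)] On the event $m\cdot w\ne0$, each component of $m\cdot w$ has an absolutely continuous law.
\end{itemize}
An ensemble has \emph{uniform biases} if $b$ is uniform on $\bT^N$ and independent of $(u,w)$. This is automatic if the frequencies have a joint density. They are then rationally independent, so the translations are dense in $\bT^N$.

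For a probe of charge $q\neq0$ let $W(R,T)=\av{e^{iq\Phi}}$, where $\Phi$ is the flux through a rectangle with sides $Te_0$ and $Re_1$. Put
\begin{equation}
 \lambda=\frac{|q|}{\sqrt g},\quad v_j=\frac{qP_\perp u_j}{\sqrt N},\quad a_j=|v_j|,\quad k_j=|w_j|.
\end{equation}
An Abelian neuron with $w_j=0$ carries no flux, so we assume $k_j>0$ until we turn to \ref{q3}.

A \emph{Maxwell ensemble} has uniform biases and the same $\av{FF}$ correlator as the reference ensemble. With uniform biases,
$q^2\av{F_{\mu\nu}(x)F_{\mu\nu}(0)}=\sum_j\av{a_j^2k_j^2\cos w_j\cdot x}$.
The Maxwell value is $6\lambda^2\int_{|p|\le\Lambda}e^{ip\cdot x}d^4p/(2\pi)^4$. Hence, for every $\varphi\ge0$,
\begin{equation}\label{eq:sumrule}
 \sum_j\av{a_j^2\,\varphi(k_j)}=\frac{3\lambda^2}{4\pi^2}\int_0^\Lambda\varphi(k)\,k\,dk .
\end{equation}
Conversely, \eqref{eq:sumrule} determines $\av{FF}$, because $v_j$ is isotropic in $w_j^\perp$.

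\medskip
\textbf{Absence of a static force.}---We begin with \ref{q1}.

\begin{theorem}\label{thm:general}
For every Abelian ensemble of finite width, the limit $Z(R)=\lim_{T\to\infty}W(R,T)$ exists. For all but finitely many $R>0$ it is positive, and so $V(R)=0$. The limit $Z_\infty=\lim_{R\to\infty}Z(R)$ also exists and is positive, and
\begin{equation}\label{eq:Zinf}
 \boxed{\;Z_\infty\ge\exp\Bigl(-8\sum_j\av{a_j/k_j}\Bigr).\;}
\end{equation}
\end{theorem}

Resonant frequencies and correlated phases are allowed. For example, any ensemble with the single-neuron marginals of the reference ensemble has $Z_\infty\ge\exp(-16\pi^{-3/2}\lambda\sqrt N)$, whatever the interactions between its neurons.

\begin{proof}
Define
\begin{equation}
 \kappa_j=\frac{v_j^0}{w_j^0}-\frac{v_j^1}{w_j^1},\qquad
 G(x)=e^{i\sum_j\kappa_j\sin(w_j\cdot x+b_j)},
\end{equation}
and $D_R(x)=G(x)\overline{G(x+Re_1)}$. Integrating \eqref{eq:arch} along the four sides of the rectangle based at $x$ gives
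\begin{equation}
 e^{iq\Phi}=D_R(x+Te_0)\,\overline{D_R(x)}.
\end{equation}
Both $G$ and $D_R$ have absolutely convergent Fourier series with frequencies $p$ of the form $m\cdot w$. The squared moduli of their coefficients sum to one. Translation invariance lets us average over $x$, so
\begin{equation}
 W(R,T)=\Bigl\langle\sum_p|\hat D_R(p)|^2e^{ip^0T}\Bigr\rangle .
\end{equation}
By (AC), the terms $p\ne0$ give the Fourier transform of a finite absolutely continuous measure. The Riemann--Lebesgue lemma yields
\begin{equation}\label{eq:Z}
 Z(R)=\bigl\langle|\hat D_R(0)|^2\bigr\rangle .
\end{equation}
Now $\hat D_R(0)=\sum_p|\hat G(p)|^2e^{-ip^1R}$, so the same argument gives
\begin{equation}\label{eq:U2}
 Z_\infty=\Bigl\langle\sum_p|\hat G(p)|^4\Bigr\rangle>0 .
\end{equation}
In particular the zeros of $Z$ form a bounded set. For each draw, $\hat D_R(0)$ is an entire function of $R$ that equals $1$ at $R=0$. If $Z$ had infinitely many zeros, this function would almost surely vanish on an infinite bounded set, which is impossible.

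To prove \eqref{eq:Zinf} we complexify a rotation angle, in the spirit of Herman's subharmonicity argument \cite{Herman}. Write $(w_j^0,w_j^1)=\rho_j(\cos\phi_j,\sin\phi_j)$. Then
\[
 \kappa_j=c_j(\tan\phi_j+\cot\phi_j),\quad
 c_j=\frac{v_j^0w_j^1-v_j^1w_j^0}{\rho_j^2}.
\]
Rotate all weights by an angle $\phi$ in the $(0,1)$ plane. This shifts each $\phi_j$ by $\phi$. It changes neither $c_j$ nor the distribution $\nu$ of the phases $\vartheta_j=w_j\cdot x+b_j$ under the average over $x$.

Put $z=e^{2i\phi}$ and $z_j=e^{2i\phi_j}z$. The rotated $\kappa_j$ is $c_j(\chi_j^+-\chi_j^-)$, where $\chi_j^\pm=i(1\mp z_j)/(1\pm z_j)$. These functions map the unit disc to the upper half-plane and equal $i$ at $z=0$. Therefore
\[
 H(z)=\int\nu(d\vartheta)\exp\Bigl[i\sum_{j,\pm}\bigl(|c_j|\pm c_j\sin\vartheta_j\bigr)\chi_j^\pm\Bigr]
\]
is holomorphic and bounded by $1$ in the disc, and $H(0)=e^{-2\sum_j|c_j|}$. Almost everywhere on the circle, $|H|$ equals $|\hat G(0)|$ for the rotated draw.

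The boundary average of $\log|H|$ is at least $\log|H(0)|$ for any bounded holomorphic $H$ \cite{Garnett}. Hence $\langle\log|\hat G(0)|\rangle\ge-2\sum_j\av{|c_j|}$. Given $w_j$ and $a_j$, the variable $\rho_jc_j$ is uniform on $[-a_j,a_j]$. Given $k_j$ and $a_j$, the variable $\rho_j^2/k_j^2$ is uniform on $[0,1]$. Thus $\av{|c_j|}=\av{a_j/k_j}$. Keeping only $p=0$ in \eqref{eq:U2} and applying Jensen's inequality gives \eqref{eq:Zinf}.
\end{proof}

\textbf{The optimal floor.}---Since the loop must stop decaying, the best network for \ref{q2} is the one with the lowest floor. Define
\begin{equation}
 h(y)=\int_0^1\Bigl|\sin\frac{yt}2\Bigr|\,dt,\qquad
 I=\int_0^{\Lambda R}h(y)^2\,\frac{dy}y .
\end{equation}
As $\Lambda R\to\infty$, $I\sim4\pi^{-2}\log(\Lambda R)$.

\begin{theorem}\label{thm:sharp}
Fix $R,\Lambda,\lambda>0$ and set $\Gamma=\frac{2\sqrt3}{\pi}\lambda\sqrt I$. Every Maxwell ensemble of width $N$ satisfies
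\begin{equation}\label{eq:floor}
 \boxed{\;Z(R)\ge\exp\bigl(-\Gamma\sqrt N-\tfrac12\lambda^2\Lambda R\bigr).\;}
\end{equation}
As $N\to\infty$, the supremum of $-\log Z(R)$ over Maxwell ensembles is $(\Gamma+o(1))\sqrt N$. Over Maxwell ensembles with i.i.d.\ neurons it is $(4\Gamma/\pi^2+o(1))\sqrt N$.
\end{theorem}

The proof rests on the following orientation average, which is computed in Appendix~\ref{app:cauchy}. Let
\[
 x_j=2\kappa_j\sin(w_j^1R/2),\qquad L(y)=-\log J_0(y)^2 .
\]

\begin{lemma}\label{lem:cauchy}
In any ensemble $x_j=\alpha_j+\beta_j\zeta_j$, where $\zeta_j$ is a standard Cauchy variable independent of $(\alpha_j,\beta_j,a_j,k_j)$, and
\begin{gather}
 \av{|\beta_j|\;\big|\;a_j,k_j}=2a_jh(k_jR)/k_j,\label{eq:beta}\\
 \av{L(x_j)}\le2\av{|\beta_j|}+\av{L(\alpha_j)}.\label{eq:Lbound}
\end{gather}
In a Maxwell ensemble, $\sum_j\av{L(\alpha_j)}$ and $\sum_j\langle\alpha_j^2\rangle$ are each at most $\frac12\lambda^2\Lambda R$.
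\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The average of $\hat D_R(0)$ over uniform biases is $\prod_jJ_0(x_j)$. So \eqref{eq:Z} gives
\begin{equation}\label{eq:prod}
 Z(R)\ge\Bigl\langle\prod_jJ_0(x_j)^2\Bigr\rangle\ge e^{-\sum_j\av{L(x_j)}} .
\end{equation}
The first step is an equality for rationally independent frequencies, since the average over $x$ is then the average over $b$. By \eqref{eq:beta}, Cauchy--Schwarz and \eqref{eq:sumrule},
\begin{equation}\label{eq:CS}
 2\sum_j\av{|\beta_j|}\le4\Bigl(N\sum_j\Bigl\langle\frac{a_j^2h(k_jR)^2}{k_j^2}\Bigr\rangle\Bigr)^{1/2}=\Gamma\sqrt N .
\end{equation}
With Lemma~\ref{lem:cauchy} this proves \eqref{eq:floor}.

Equality holds in \eqref{eq:CS}, and \eqref{eq:sumrule} is satisfied, if
\begin{equation}\label{eq:opt}
 k_j\sim\frac{h(kR)^2}{I}\frac{dk}k\Big|_{(0,\Lambda]},\qquad
 a_j=\frac{\Gamma}{4\sqrt N}\frac{k_j}{h(k_jR)} .
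\end{equation}
Appendix~\ref{app:opt} correlates the orientations of such neurons so that $-\log Z(R)\ge(\Gamma-o(1))\sqrt N$.

For i.i.d.\ neurons the frequencies are almost surely rationally independent, so $Z(R)=\av{J_0(x_1)^2}^N$. Let $\Delta=\cos b-\cos b'$ with $b,b'$ independent and uniform. Then $\av{\Delta^2}=1$ and $\av{|\Delta|}=8/\pi^2$. Averaging $J_0(x_1)^2=\av{e^{ix_1\Delta}}_\Delta$ over $\zeta_1$ gives $\langle\cos(\alpha_1\Delta)e^{-|\beta_1\Delta|}\rangle$. Hence
\begin{multline}\label{eq:iid}
 \bigl\langle1-e^{-|\beta_1\Delta|}\bigr\rangle\le1-\av{J_0(x_1)^2}\\
 \le\frac8{\pi^2}\av{|\beta_1|}+\frac12\av{\alpha_1^2}.
\end{multline}
The upper bound and \eqref{eq:CS} give $-\log Z\le4\pi^{-2}\Gamma\sqrt N+O(1)$. If the law of $(u_1,w_1)$ does not depend on $N$, neither does that of $\sqrt N\beta_1$. Monotone convergence in the lower bound then gives
\begin{equation}\label{eq:iidlimit}
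 \lim_{N\to\infty}\frac{-\log Z(R)}{\sqrt N}=\frac8{\pi^2}\bigl\langle\sqrt N|\beta_1|\bigr\rangle .
\end{equation}
For i.i.d.\ neurons obeying \eqref{eq:opt}, this equals $4\Gamma/\pi^2$.
\end{proof}

Independence thus costs a factor $\pi^4/16\approx6.1$ in the width needed to reach a given floor. The optimal frequency law \eqref{eq:opt} is weighted by the propagator, as in \cite{FHH,Zhang}, only for $k\ll1/R$. Above that scale it places asymptotically equal numbers of neurons in each octave.

\medskip
\textbf{The Coulomb window.}---For the reference ensemble we can follow the loop from Coulomb decay to the floor. Let $\psi(y)=1-e^{-y}I_0(y)$, where $I_0$ is the modified Bessel function, and define
\begin{gather}
 V_\tau(R)=\frac2{\pi^2\Lambda^2}\int_{|\mathbf w|\le\Lambda}\frac{d^3\mathbf w}{|\mathbf w|^2}\int_\bR ds\,\frac{\psi(\tau^2Q)}{\tau^2},\\
 Q=q^2\sigma^2\sin^2(w^1R/2)\,\frac{\sin^2s}{s^2}.\notag
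\end{gather}
The values at $\tau=0,\infty$ are understood as limits.

\begin{theorem}\label{thm:window}
Take the reference ensemble with $R,\Lambda,\lambda$ fixed. If $N,T\to\infty$ with $T/\sqrt N\to\tau\in[0,\infty]$, then
\begin{equation}
 \boxed{\;-\frac1T\log W(R,T)\longrightarrow V_\tau(R).\;}
\end{equation}
The limit decreases strictly in $\tau$, from the cutoff Coulomb potential
$V_0=\frac{\lambda^2}{2\pi^2}[\Lambda-\mathrm{Si}(\Lambda R)/R]$ to $V_\infty=0$. The floor satisfies
\begin{equation}\label{eq:reffloor}
 \lim_{N\to\infty}\frac{-\log Z(R)}{\sqrt N}=\frac{32\lambda}{\pi^{7/2}\Lambda R}\int_0^{\Lambda R}h(y)\,dy .
\end{equation}
\end{theorem}

\begin{proof}
Averaging over $u$ and $b$, as in \cite{FHH} for squares, gives $W=(1-\av{\psi(y_0+y_1)})^N$, where
\[
 y_\mu=\frac{4q^2\sigma^2}{N(w^\mu)^2}\sin^2\frac{w^0T}2\,\sin^2\frac{w^1R}2 .
\]
Since $\psi(y)=\langle1-e^{-y(1-\cos b)}\rangle_b$, the function $\psi$ is strictly concave and $1$-Lipschitz, with $\psi(0)=0$, $\psi'(0)=1$ and $0\le\psi\le1$. For almost every $w$, $y_\mu\to0$ uniformly in $T$. So $\av\psi\to0$ and $-\log W\sim N\av\psi$. Because $y_1\le q^2\sigma^2R^2/N$, dropping $y_1$ changes $N\av\psi/T$ by $O(1/T)$.

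Now substitute $w^0=2s/T$, so that $y_0=T^2Q/N$. The frequency density increases to $1/(\pi^2\Lambda^2|\mathbf w|^2)$, and $\psi(\tau^2Q)/\tau^2\le Q$. Dominated convergence gives $V_\tau$, and strict concavity gives its monotonicity. At $\tau=0$ the $s$-integral is elementary and
\[
 V_0=\lambda^2\int_{|\mathbf w|\le\Lambda}\frac{d^3\mathbf w}{(2\pi)^3}\frac{1-\cos w^1R}{|\mathbf w|^2},
\]
which is the stated expression. Finally, \eqref{eq:reffloor} follows from \eqref{eq:iidlimit} and \eqref{eq:beta}. Here $\sqrt Na_1$ is independent of $k_1$ with mean $\lambda\Lambda/\pi^{3/2}$, and $k_1$ has density $2k/\Lambda^2$.
\end{proof}

For $\Lambda R\gg1$ the right side of \eqref{eq:reffloor} is about $0.37\lambda$. The floor is invisible at every order in $1/N$, but it is much larger than $e^{-cN}$.

\medskip
\textbf{Non-Abelian networks.}---Let the $u_j^\mu$ in \eqref{eq:arch} take values in the Lie algebra of a compact group, acting by anti-Hermitian $d\times d$ matrices with operator norm $\|\cdot\|$. Ensembles are defined as before, and $W=d^{-1}\av{\mathrm{Re}\,\mathrm{tr}\,\mathrm{Hol}}$, where $\mathrm{Hol}$ is the holonomy around the rectangle. We assume that small output weights are not too rare:
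\begin{itemize}
\item[(S)] For some $K<\infty$, and for $w$ in a set of positive probability,
\[
 \liminf_{\epsilon\to0}\epsilon^{-K}\,\bP\bigl(\max\nolimits_{j,\mu}\|u_j^\mu\|\le\epsilon\;\big|\;w\bigr)>0 .
\]
\end{itemize}
This holds for Gaussian output weights. It survives reweighting by $e^{-S}$, the standard way to introduce interactions \cite{Demirtas}, whenever $S$ is bounded above near $u=0$.

\begin{theorem}\label{thm:YM}
For every finite-width ensemble satisfying {\rm(S)}:
\begin{enumerate}[label={\rm(\alph*)}]
\item For all $R,\delta>0$,
\begin{equation}
 \boxed{\;\limsup_{T\to\infty}T^\delta\,|W(R,T)|=\infty .\;}
\end{equation}
In particular there is no area law.
\item The limit $Z(R)=\lim_{T\to\infty}T^{-1}\int_0^TW(R,t)\,dt$ exists. If the frequencies have a joint density, then $\inf_RZ(R)>0$.
\item If $(w,b)$ and, independently given $w$, each color component of $u$ are drawn as in the reference ensemble, then $Z(R)\ge e^{-CN\log^2(2N)}$. The constant $C$ does not depend on $N$, $R$ or $\Lambda$.
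\end{enumerate}
\end{theorem}

Part (b) needs control of parallel transport for all times. The architecture supplies it, because each neuron has a single phase and so becomes an odd function after a shift by $\pi/2$. Reducibility of linear systems with odd almost periodic coefficients is a known phenomenon \cite{Tarkhov}. We need a version with an explicit threshold, which Appendix~\ref{app:kam} proves by a Newton scheme of Bryuno type (compare \cite{CM}). For $\omega\in\bR^N$ let
\[
 \Omega_l=\min_{0<|m|_1<2^{l+1}}|m\cdot\omega|,\qquad
 \Omega_*(\omega)=\prod_{l\ge0}\Omega_l^{\,2^{-l-1}} .
\]
Diophantine vectors have $\Omega_*>0$, so this holds for almost every $\omega$.

\begin{lemma}\label{lem:kam}
Let $M_1,\dots,M_N$ be anti-Hermitian with $\sum_j\|M_j\|\le\Omega_*(\omega)/80$. Then the solution of
$\dot U=\sum_jM_j\cos(\vartheta_j+\omega_jt)\,U$, $U(0)=1$,
satisfies $\|U(t)-1\|\le1/4$ for all $t$ and $\vartheta$.
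\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:YM}]
\emph{Positivity.} We first show that the contribution of one set of weights cannot be canceled by others. Condition on $(u,w)$ and write $\omega_\mu=(w_j^\mu)_j$. The conditional law $\nu$ of $b$ is invariant under $b\mapsto b+t\omega_\mu$. Let $U_\mu(t,b)$ be the transport from $0$ to $te_\mu$, with the convention $\dot U_\mu=A_\mu U_\mu$.

Give matrix-valued functions of $b$ the inner product $(f,f')=d^{-1}\int\mathrm{tr}(f^\dagger f')\,d\nu$. The formula
\[
 (\mathcal U_tf)(b)=U_0(t,b+R\omega_1)^{-1}f(b+t\omega_0)\,U_0(t,b)
\]
defines a strongly continuous unitary group. With $f=U_1(R,\cdot)$, the conditional Wilson loop is $\mathrm{Re}\,(f,\mathcal U_tf)$. Hence
\begin{align}
 \mathcal M_T&:=\frac2{T^2}\int_0^T(T-t)\,W(R,t)\,dt\notag\\
 &=\Bigl\langle\Bigl\|\frac1T\int_0^T\mathcal U_tf\,dt\Bigr\|_{L^2(\nu)}^2\Bigr\rangle .
\end{align}
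By von Neumann's ergodic theorem, $Z(R)$ exists and equals $\lim_T\mathcal M_T$.

Every $(u,w)$ contributes a nonnegative amount to $\mathcal M_T$. Moreover, a unitary matrix within distance $1$ of the identity has normalized real trace at least $1/2$. So if $\mathcal G$ is a set of $(u,w)$ on which $\|\mathrm{Hol}-1\|\le1$ for all $b$ and all $R\times t$ loops with $t\le T$, then
\begin{equation}\label{eq:good}
 \mathcal M_T\ge\tfrac12\,\bP(\mathcal G).
\end{equation}

\emph{Part} (a). We use averaging to a finite order $n$. By (S) and (AC) there are $c,\gamma>0$ and a set of $w$ of positive probability on which two things hold. First, $\max\|u_j^\mu\|\le\epsilon$ has conditional probability at least $c\epsilon^K$ for all $\epsilon\le c$. Second, every nonzero $m\cdot w$ with $|m|_1\le n$ has time component at least $\gamma$ in modulus.

For such a draw, put $Y_0=1$ and solve
\[
 \partial_0Y_l=A_0Y_{l-1}-\sum_{r=1}^lY_{l-r}B_r,\qquad 1\le l\le n,
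\]
in trigonometric polynomials of mean zero. The constant matrix $B_l$ is chosen to remove the zero-frequency term on the right. Then $Y_l$ and $B_l$ are $O(\epsilon^l)$, uniformly in $x$ and in the draw. The sums $Y=\sum_lY_l=1+O(\epsilon)$ and $B=\sum_lB_l$ satisfy $\partial_0Y-A_0Y+YB=O(\epsilon^{n+1})$.

Let $U(t)$ be the transport from $x$ to $x+te_0$. Differentiating $U(t)^{-1}Y(x+te_0)e^{tB}$ gives
\[
 Y(x+te_0)e^{tB}=U(t)Y(x)+O(t\epsilon^{n+1})\sup_{0\le s\le t}\|e^{sB}\| .
\]
For $t\le\epsilon^{-n}$ and small $\epsilon$, this shows first that the supremum is at most $2$. It then shows that $U(t)=e^{tB}+O(\epsilon)$ for every $x$. The two long sides of the loop therefore cancel up to $O(\epsilon)$, and the short sides are $1+O(R\epsilon)$.

Taking $\epsilon=T^{-1/n}$ in \eqref{eq:good} gives $\mathcal M_T\ge c'T^{-K/n}$ for large $T$. If $W$ were $O(T^{-\delta})$ with $0<\delta<1$, then $\mathcal M_T$ would be too. Choosing $n>K/\delta$ gives a contradiction.

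\emph{Part} (b). Let $\mathcal G$ be the event
\begin{equation}\label{eq:G}
 \frac1{\sqrt N}\sum_j\|u_j^\mu\|\le\frac{\Omega_*(\omega_\mu)}{80},\qquad\mu=0,1 .
\end{equation}
It has positive probability by (S), since $\Omega_*(\omega_\mu)>0$ almost surely. On $\mathcal G$, Lemma~\ref{lem:kam} applies to all four sides of every rectangle. Thus \eqref{eq:good} holds for all $R$ and $T$, and $Z(R)\ge\bP(\mathcal G)/2$.

\emph{Part} (c) is a lower bound on $\bP(\mathcal G)$, given in Appendix~\ref{app:kam}.
\end{proof}

\textbf{Discussion.}---Finite width acts as an infrared regulator for Wilson loops, even though spacetime is infinite and the propagator is exact. In the reference ensemble the limits $N\to\infty$ and $T\to\infty$ do not commute, and extracting the potential at time $T$ requires a width that grows faster than $T^2$. Correlating the neurons can lower the floor, but among Maxwell ensembles only down to \eqref{eq:floor}. For non-Abelian networks satisfying (S), a string tension can be seen only in a window of loop sizes or after the width is sent to infinity.

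Several points remain open. The floors are long-time limits, and we have not determined how late a correlated ensemble can first reach its floor. The sharp constant $\Gamma$ is proved only for uniform biases, although Theorem~\ref{thm:general} needs no such assumption. We do not know whether the exponent $N\log^2N$ in Theorem~\ref{thm:YM} is sharp, or whether (S) can be removed. A finite-width cosine network that confines would have to suppress weak fields faster than any power.

\appendix
\setcounter{secnumdepth}{1}
\onecolumngrid

\section{Orientation averages}\label{app:cauchy}

This appendix proves Lemma~\ref{lem:cauchy}. We drop the neuron index and condition on $a$ and $k$. By rotation invariance we may fix the orthogonal pair $(w,v)$ and take $(e_1,e_0)$ to be a uniformly random orthonormal pair. Then $t=w^1/k$ has density $\frac2\pi\sqrt{1-t^2}$. The projection of $e_1$ on $w^\perp$ has a uniform direction, so $v^1=as\sqrt{1-t^2}$ with $s$ uniform on $[-1,1]$ and independent of $t$.

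Let $w',v'$ be the projections of $w,v$ on $e_1^\perp$. Since $v\cdot w=0$,
\[
 v'=-\frac{v^1w^1}{|w'|^2}\,w'+v'',\qquad v''\perp w',\qquad|w'|=k\sqrt{1-t^2},\qquad|v''|=a\sqrt{1-s^2}.
\]
Given $e_1$, the vector $e_0$ is uniform on the unit sphere of $e_1^\perp$. The ratio $\zeta$ of its components along $v''$ and $w'$ is standard Cauchy, and $v^0/w^0=-v^1w^1/|w'|^2+\zeta|v''|/|w'|$. Subtracting $v^1/w^1$ gives $x=\alpha+\beta\zeta$ with
\begin{equation}\label{eq:alphabeta}
 \alpha=-sX,\qquad X=\frac{2a\sin(kRt/2)}{kt\sqrt{1-t^2}},\qquad
 \beta=\frac{2a\sin(kRt/2)}{k\sqrt{1-t^2}}\sqrt{1-s^2}.
\end{equation}
Since $\langle\sqrt{1-s^2}\rangle=\pi/4$, integrating over $t$ proves \eqref{eq:beta}.

We use the canonical factorization \cite[Ch.~II]{Garnett} in the following form. Suppose an entire function $f$ is bounded and has no zeros in the open upper half-plane. Then $\log|f(z)|$ there is the Poisson integral of its boundary values minus $c\,\mathrm{Im}\,z$, for some $c\ge0$. This applies to $f(z)=e^{iz}J_0(z)=\langle e^{iz(1+\cos b)}\rangle_b$. Here $c=0$, because $L\geq0$ and $f(iy)=e^{-y}I_0(y)$ decays only as $y^{-1/2}$. The Poisson kernel is the Cauchy density, so
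\begin{equation}\label{eq:poisson}
 \av{L(\alpha+\beta\zeta)}_\zeta=2|\beta|-\log|J_0(\alpha+i\beta)|^2 .
\end{equation}
The product $J_0(z)=\prod_n(1-z^2/\mathsf j_n^2)$ over the positive zeros shows that $|J_0(\alpha+i\beta)|\ge|J_0(\alpha)|$. This proves \eqref{eq:Lbound}. Setting $\alpha=0$ in \eqref{eq:poisson}, dividing by $\beta$ and letting $\beta\downarrow0$ also gives
\begin{equation}\label{eq:2pi}
 \int_\bR L(y)\,\frac{dy}{y^2}=2\pi .
\end{equation}

Next we show that $\av{L(sX)}_s\le\frac\pi2X^2$. For $|X|\ge2$, \eqref{eq:2pi} gives $\av{L(sX)}_s\le|X|\int_0^{|X|}L(y)y^{-2}dy\le\pi|X|$, which suffices. For $|X|\le2$ we use $L(y)\le y^2$ on $[0,2]$. This holds because $L(y)/y^2$ increases there, by the product formula, and $J_0(2)>e^{-2}$.

Finally, use \eqref{eq:sumrule} and the variables $p=kt$, $r=k\sqrt{1-t^2}$:
\[
 \sum_j\av{X_j^2}=\frac{6\lambda^2}{\pi^3}\int_0^\Lambda k\,dk\int_{-1}^1\frac{dt}{\sqrt{1-t^2}}\frac{\sin^2(kRt/2)}{(kt)^2}
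 \le\frac{6\lambda^2}{\pi^3}\int_0^\Lambda dr\int_\bR dp\,\frac{\sin^2(pR/2)}{p^2}=\frac{3\lambda^2\Lambda R}{\pi^2}.
\]
Since $\alpha^2\le X^2$ and $3/(2\pi)<1/2$, both remaining bounds of Lemma~\ref{lem:cauchy} follow.

\section{An asymptotically optimal ensemble}\label{app:opt}

Fix a small $\epsilon>0$. Draw the $k_j$ independently and set $a_j$ as in \eqref{eq:opt}. Take the $u_j$ transverse, and let the orthonormal pairs $(\hat w_j,\hat v_j)$ be independent and uniform. We condition on all the $k_j$, and every estimate below is uniform in them. Note that $a_j=O(N^{-1/2})$, and that $2\av{|\beta_j|}=\Gamma/\sqrt N$ for every value of $k_j$.

By \eqref{eq:2pi} there is a smooth $f$, compactly supported in $\bR\setminus\{0\}$, with $0\le f\le L$ and $\int f(y)y^{-2}dy\ge2\pi(1-\epsilon)$. Its Cauchy average is
\[
 \av{f(\alpha+\beta\zeta)}_\zeta=\frac{|\beta|}\pi\int\frac{f(y)\,dy}{(y-\alpha)^2+\beta^2}.
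\]
By \eqref{eq:alphabeta}, $|\alpha|$ and $|\beta|$ are at most $aR/\sqrt{1-t^2}$. So for any $\delta>0$ they tend to zero uniformly on $|t|\le1-\delta$. The region $|t|>1-\delta$ contributes only $O(\delta/\sqrt N)$ to $\av{|\beta|}$. Taking $\delta$ small and then $N$ large gives $\av{f(x_j)}\ge(1-2\epsilon)\Gamma/\sqrt N$.

For $O\in SO(4)$, let $\Sigma(O)$ be the sum
\[
 \sum_jf(x_j)\,\min\bigl\{1,\,(N|\hat w_j^0|-1)_+\bigr\}
\]
evaluated after rotating all weights by $O$. The second factor lowers the mean of each term by $O(1/N)$, so $\av{\Sigma(O)}\ge(1-3\epsilon)\Gamma\sqrt N$ for large $N$. The terms are independent, nonnegative and uniformly bounded. Chernoff's inequality gives, for each fixed $O$,
\[
 \bP\bigl(\Sigma(O)<(1-4\epsilon)\Gamma\sqrt N\bigr)\le e^{-c\sqrt N},\qquad c>0 .
\]
Since
\[
 x_j=\frac{v_j^0\hat w_j^1-v_j^1\hat w_j^0}{\hat w_j^0}\cdot\frac{2\sin(w_j^1R/2)}{w_j^1},
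\]
each term is $O(N^2)$-Lipschitz in $O$. Thus $\Sigma$ varies by $O(1)$ over distances $N^{-3}$. An $N^{-3}$-net of $SO(4)$ has $O(N^{18})$ points. By a union bound, the event
\[
 \mathcal E=\Bigl\{\min_O\Sigma(O)\ge(1-5\epsilon)\Gamma\sqrt N\Bigr\}
\]
has probability at least $1/2$ for large $N$, whatever the $k_j$.

Now draw the $k_j$ as before, draw the orientations conditioned on $\mathcal E$, and add uniform biases. The event $\mathcal E$ is rotation invariant and the law of the pairs $(k_j,a_j)$ is unchanged, so this is a Maxwell ensemble. Its frequencies have a density, so the first step of \eqref{eq:prod} is an equality. Every draw has $\sum_jL(x_j)\ge\Sigma(1)$, and therefore $Z(R)\le e^{-(1-5\epsilon)\Gamma\sqrt N}$. Since $\epsilon$ is arbitrary, Theorem~\ref{thm:sharp} is proved.

\section{Parallel transport for all times}\label{app:kam}

\emph{Proof of Lemma~\ref{lem:kam}.} We may assume that some $M_j\neq0$. Shifting $\vartheta$ replaces the coefficient by the odd function $F(\vartheta)=\sum_jM_j\sin\vartheta_j$. Write $\partial=\omega\cdot\partial_\vartheta$. Consider matrix-valued series
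\[
 E=\sum_{n\ge0}z^n\sum_{|m|_1\le n}E_{n,m}e^{im\cdot\vartheta},\qquad\|E\|_r=\sum_{n,m}r^n\|E_{n,m}\| .
\]
For each $r$, those of finite norm form a Banach algebra.

Put $\eta_l=2^{-l}/20$, $F_0=zF$ and $r_0=\eta_0\Omega_0/\sum_j\|M_j\|$. We construct series $F_l$ that are odd in $\vartheta$, vanish to order $z^{2^l}$, and satisfy $\|F_l\|_{r_l}\le\eta_l\Omega_l$. These properties hold for $l=0$.

Let $P_l$ be the part of $F_l$ with $n<2^{l+1}$. Being odd, it has no $m=0$ terms. So $\partial X_l=P_l$ has an even polynomial solution, vanishing to order $z^{2^l}$, with $\|X_l\|_{r_l}\le\eta_l$. Define
\[
 F_{l+1}=(1+X_l)^{-1}(F_l-P_l+F_lX_l),\qquad\text{so that}\qquad
 \partial X_l=F_l(1+X_l)-(1+X_l)F_{l+1}.
\]
Then $F_{l+1}$ is odd and vanishes to order $z^{2^{l+1}}$. Also $\|F_{l+1}\|_{r_l}\le\frac{1+\eta_l}{1-\eta_l}\eta_l\Omega_l\le2\eta_l\Omega_l$. The choice
\[
 r_{l+1}=r_l\Bigl(\frac{\Omega_{l+1}}{4\Omega_l}\Bigr)^{2^{-l-1}}
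\]
gives $\|F_{l+1}\|_{r_{l+1}}\le\eta_{l+1}\Omega_{l+1}$, which closes the induction. The radii decrease to
\[
 r_\infty=\frac{r_0\Omega_*}{4\Omega_0}=\frac{\Omega_*}{80\sum_j\|M_j\|}\ge1,
\]
so we may set $z=1$.

The products $Y_l=(1+X_0)\cdots(1+X_{l-1})$ satisfy $\partial Y_l=FY_l-Y_lF_l$. They converge uniformly to a function $Y$ with $\|Y-1\|\le e^{1/10}-1<1/8$, while $F_l\to0$ uniformly. Passing to the limit in the integrated equation gives $Y(\vartheta+t\omega)=U(t)Y(\vartheta)$. Since $U$ is unitary,
\[
 \|U(t)-1\|\le\|1-Y(\vartheta)\|+\|Y(\vartheta+t\omega)-1\|\le\tfrac14 .\qquad\square
\]

\emph{Proof of Theorem~\ref{thm:YM}{\rm(c)}.} In the reference ensemble the $w_j^\mu$ are independent across $j$, with density at most $4/(\pi\Lambda)$. Hence $\bP(|m\cdot\omega_\mu|<\epsilon\Lambda)\le3\epsilon$ for $m\ne0$. Let $n_l$ be the number of $m\in\bZ^N$ with $|m|_1\le2^{l+1}$. By a union bound, with probability at least $1/2$,
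\[
 \Omega_l(\omega_\mu)\ge\frac\Lambda{24\cdot2^l\,n_l}\qquad\text{for all $l\geq0$ and $\mu=0,1$}.
\]
Use $n_l\le(2N+1)^{2^{l+1}}$ when $2^{l+1}\le N$, and $n_l\le(2^{l+2}+1)^N$ otherwise. This gives $\sum_l2^{-l-1}\log n_l=O(\log^2(2N))$, and so $\Omega_*(\omega_\mu)\ge\Lambda e^{-C_1\log^2(2N)}$.

For these frequencies, \eqref{eq:G} holds once each of the $O(N)$ independent Gaussian coordinates of $u$ has modulus at most $\Lambda e^{-C_2\log^2(2N)}$. Their standard deviations are at most $\sigma\max(1,\sqrt\xi)$, which is a fixed multiple of $\Lambda$. Thus $\bP(\mathcal G)\ge e^{-C_3N\log^2(2N)}$, with constants depending only on $g$, $\xi$ and the chosen generators. The claim follows from $Z(R)\ge\bP(\mathcal G)/2$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{HMS} J.~Halverson, A.~Maiti and K.~Stoner, ``Neural Networks and Quantum Field Theory,'' Mach.\ Learn.\ Sci.\ Tech.\ \textbf{2}, 035002 (2021), arXiv:2008.08601.
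\bibitem{Halverson} J.~Halverson, ``Building Quantum Field Theories Out of Neurons,'' arXiv:2112.04527.
\bibitem{FHH} C.~Ferko, D.~C.~Hackett and J.~Halverson, ``Gauge Fields in Neural Network Field Theory,'' arXiv:2611.36751.
\bibitem{Wilson} K.~G.~Wilson, ``Confinement of quarks,'' Phys.\ Rev.\ D \textbf{10}, 2445 (1974).
\bibitem{Harvey} T.~R.~Harvey, ``What Neural Network Field Theory Can and Cannot Realise on a Computer,'' arXiv:2608.21523.
\bibitem{FM} C.~Ferko and A.~Mutchler, ``Neural Network Field Theory at Finite Width,'' arXiv:2608.21588.
\bibitem{Hashimoto} K.~Hashimoto \emph{et al.}, ``Learning of neural network field theory,'' arXiv:2612.39401.
\bibitem{SV} S.~Sen and V.~Vaidya, ``Viability of perturbative expansion for quantum field theories on neurons,'' arXiv:2508.03810.
\bibitem{Zhang} Z.~Zhang, ``Optimal Architecture and Fundamental Bounds in Neural Network Field Theory,'' Phys.\ Rev.\ D \textbf{114}, L061704 (2026), arXiv:2604.27050.
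\bibitem{JR} V.~Jejjala and B.~Robinson, ``Lattice $\phi^4$ theory from neural networks,'' arXiv:2612.07855.
\bibitem{MK} A.~J.~Majda and P.~R.~Kramer, ``Simplified models for turbulent diffusion: Theory, numerical modelling, and physical phenomena,'' Phys.\ Rep.\ \textbf{314}, 237 (1999).
\bibitem{Herman} M.~R.~Herman, ``Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2,'' Comment.\ Math.\ Helv.\ \textbf{58}, 453 (1983).
\bibitem{Garnett} J.~B.~Garnett, \emph{Bounded Analytic Functions} (Academic Press, 1981).
\bibitem{Demirtas} M.~Demirtas, J.~Halverson, A.~Maiti, M.~D.~Schwartz and K.~Stoner, ``Neural network field theories: non-Gaussianity, actions, and locality,'' Mach.\ Learn.\ Sci.\ Tech.\ \textbf{5}, 015002 (2024), arXiv:2307.03223.
\bibitem{Tarkhov} D.~A.~Tarkhov, ``Reducibility of a linear system of differential equations with odd almost periodic coefficients,'' Math.\ Notes \textbf{60}, 81 (1996).
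\bibitem{CM} C.~Chavaudret and S.~Marmi, ``Reducibility of quasiperiodic cocycles under a Brjuno--R\"ussmann arithmetical condition,'' arXiv:1107.4704.
\end{thebibliography}

\end{document}
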